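# SEPARABLE PATTERNS AND LOCAL MINIMA IN BACKPROPAGATION: A FIRST-ORDER PROOF

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

One of the earliest guarantees for Backpropagation concerns patterns that a hyperplane can separate. Frasconi, Gori, and Tesi [1, Theorem 1] proved that, for such patterns, a network with one hidden layer and a threshold-penalty cost has no local minimum of positive cost, whatever the number of hidden neurons.

The obstacle in the proof is that the weights entering the output neuron may all vanish. No error signal then reaches the hidden layer, and the gradient with respect to the hidden weights is null for every training set. The proofs of the theorem known to me treat null output weights separately, using second derivatives. *Is this separate treatment necessary? Does one have to differentiate through the hidden layer at all?*

This note shows that the answer to both questions is no. Take a local minimum and shift the incoming weights of one hidden neuron along the separating vector. With the right sign, the shift harms no pattern, so it leads to another local minimum. The derivative of the cost with respect to that neuron's outgoing weight vanishes at both points. Subtracting the two equations shows that every pattern is learned.

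Section 2 reviews the earlier arguments, and section 3 fixes the notation. Section 4 contains the proof and the extensions that come with it. Section 5 shows by examples that its hypotheses on the neuron and on the cost cannot be dropped. Section 6 compares it with the earlier proofs, and section 7 concludes.

## 2 What is known about proving the absence of local minima?

### 2.1 Arguments based on the gradient

Networks without hidden neurons were studied by Wittner and Denker [9] and by Sontag and Sussmann [8]. Gori and Tesi [2] treated a hidden layer with asymptotic targets. The basic idea in this line of work, which I also use, is that the error signals have the same signs as the values of a separating function.

With a hidden layer, the gradient at a single point does not settle the question. Nguyen and Hein [7, Theorem 5.3] treat deep networks under rank conditions on the weights. Laurent and von Brecht [5] treat leaky rectifiers with the hinge loss. They show that a critical point is optimal unless its output weights are null, and they exclude all non-optimal local minima when the two classes have equal weight.

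### 2.2 Arguments based on second derivatives

The proof in [1] uses three lemmas. The first two propagate the signs of the errors to the hidden layer and dispose of stationary points having a nonzero output weight. The third computes blocks of the Hessian at the remaining stationary points and obtains a negative eigenvalue from Sylvester's theorem.

The simplest complete proof that I know in the literature is that of Liang, Sun, Li, and Srikant [6, Theorem 2]. It works with one neuron at a time, but still needs a second-order argument when the outgoing weight is null. Their theorem assumes a twice differentiable neuron and a loss with three continuous derivatives.

### 2.3 Arguments that compare nearby minima

For deep linear networks, Laurent and von Brecht [4] perturb a local minimum without changing the function computed, observe that the new point is again a local minimum, and subtract the first-order conditions. Kawaguchi and Kaelbling [3] give a general form of this perturbation principle and apply it to an added neuron whose outgoing weight is null.

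I borrow that device. The addition here is the choice of perturbation: a finite shift along the separating vector, signed so that it cannot raise the cost of any pattern. One need not know in advance that the shift preserves the outputs, so null and nonzero weights are handled together.

## 3 The learning problem: a brief review and notation

The setting is that of [1], in lighter notation.

- *Network.* There are $H\ge 1$ hidden neurons and one output neuron. Let $X_t$ be input pattern $t$, with a coordinate 1 appended for the biases. The output is $f(a_t)$, where
$$a_t=b+\sum_{i=1}^{H}v_i\,f(W_i\cdot X_t), \tag{1}$$
and $f:\mathbb R\to[\underline d,\overline d]$ is $C^2$ with $f'>0$. The weights $b,v_i,W_i$ are unconstrained.

- *Learning environment.* The patterns $t=1,\dots,T$ form two classes $\mathcal C_1,\mathcal C_2$, with targets $d_1,d_2$. They are *linearly separable* if, for some vector $A$,
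$$u_t:=A\cdot X_t\quad\text{is positive on }\mathcal C_1\text{ and negative on }\mathcal C_2. \tag{2}$$

- *Cost index.* Let $l_1,l_2$ be $C^2$ penalties. The function $l_1$ vanishes on $(-\infty,0]$, and $l_1>0$, $l_1'>0$ on $(0,\infty)$. The function $l_2$ vanishes on $[0,\infty)$, and $l_2>0$, $l_2'<0$ on $(-\infty,0)$. The cost is
$$E_T=\sum_{t=1}^T g_t(a_t),\qquad g_t(a):=l_k\big(f(a)-d_k\big)\ \text{ for }t\in\mathcal C_k. \tag{3}$$

A *local minimum* is a weight configuration that minimizes $E_T$, not necessarily strictly, on some open ball containing it.

## 4 The absence of local minima

We first record the signs of the slopes.

**Lemma 1** *If (2) holds, then for every $t$ and $a$,*
$$g_t'(a)=0\ \text{ if } g_t(a)=0,\qquad\quad u_t\,g_t'(a)>0\ \text{ if } g_t(a)>0. \tag{4}$$

**Proof:** A zero of the nonnegative function $g_t$ is a minimum. Elsewhere, $g_t'(a)=l_k'(f(a)-d_k)f'(a)$ is positive for $k=1$ and negative for $k=2$, like $u_t$. ■

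The main theorem of [1] now follows from one shift and one subtraction.

**Theorem 1** *If the patterns are linearly separable, then $E_T=0$ at every local minimum of the cost (3).*

**Proof:** At a local minimum, freeze all weights except $v=v_1$ and $W=W_1$. Then $a_t=c_t+vh_t$, where $c_t$ is constant and $h_t=f(W\cdot X_t)$, and the point $(v,W)$ minimizes the cost on an open ball $B$.

*Shift.* Choose $\varepsilon\neq0$ such that $\varepsilon v\le0$ and $(v,W+\varepsilon A)\in B$. Moving to this point replaces $h_t$ by $\tilde h_t=f(W\cdot X_t+\varepsilon u_t)$. Since $f$ is strictly increasing,
$$\tilde h_t-h_t\ \text{ has the sign of }\ \varepsilon u_t. \tag{5}$$
The change $v(\tilde h_t-h_t)$ in $a_t$ is therefore zero or opposite in sign to $u_t$. By (4), no term $g_t(a_t)$ increases. Their sum cannot decrease in $B$, so every term keeps its value. It also keeps its slope $y_t=g_t'(a_t)$, because a monotone differentiable function with equal values at two distinct points has slope zero at both.

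*Subtract.* Both points minimize the cost on $B$, so $\partial E_T/\partial v$ vanishes at both. That is, $\sum_t y_th_t=0$ and $\sum_t y_t\tilde h_t=0$, whence
$$\sum_{t=1}^T y_t\,(\tilde h_t-h_t)=0. \tag{6}$$
By (4) and (5), a pattern of zero cost contributes zero to this sum, and a pattern of positive cost contributes a nonzero term with the sign of $\varepsilon$. Hence no pattern has positive cost. ■

**Remark 1** In [1] the conclusion is expressed by calling $E_T=0$ the unique minimum. Uniqueness refers to the value, since many weight configurations attain it. The standing assumption of [1], that the training set can be learned exactly, says that this value is attained. The proof above does not use it.

The assumption also holds automatically when $d_1,d_2\in f(\mathbb R)$. Take $W_1=A$, $v_1=-\lambda$, $b=\lambda f(0)$, and $v_i=0$ for $i>1$. As $\lambda\to\infty$, the activation $a_t=-\lambda(f(u_t)-f(0))$ tends to $-\infty$ on $\mathcal C_1$ and to $+\infty$ on $\mathcal C_2$. Thus $E_T=0$ for large $\lambda$. ■

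The proof used only property (4) and the strict monotonicity of one hidden neuron. It therefore establishes a more general statement.

**Theorem 2** *Let $X_1,\dots,X_T$ and $A$ be vectors with $u_t=A\cdot X_t\ne0$, and let $g_t:\mathbb R\to[0,\infty)$ be differentiable functions satisfying (4). Let $\sigma:\mathbb R\to\mathbb R$ be strictly increasing, possibly discontinuous, and let $c_t(\theta)$ be arbitrary real functions of further weights $\theta$. Then every local minimum of*
$$E(v,W,\theta)=\sum_{t=1}^T g_t\big(c_t(\theta)+v\,\sigma(W\cdot X_t)\big)$$
*has $E=0$.*

**Proof:** Freeze $\theta$ and read $\sigma$ for $f$ in the proof of Theorem 1. ■

Three extensions follow.

1. *Less regular costs and neurons.* The penalty $\max(\alpha,0)^2$ is not $C^2$, so it falls outside the hypotheses of [1] and [6]. Theorem 2 covers it, and also covers leaky rectifiers in the hidden layer. As in [6], any other network may be connected in parallel through $c_t(\theta)$.

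2. *Multiple networks.* Suppose each output has its own hidden sub-layer, and each class is linearly separable from the union of the others. The cost is then a sum of costs (3) in disjoint sets of weights. A local minimum of the sum is a local minimum of each summand, so its value is zero. This is Theorem 2 of [1].

3. *Asymptotic targets.* If $d_1=\underline d$ and $d_2=\overline d$, the strictly increasing function $f$ never reaches a target. The quadratic costs $g_t(a)=\frac12(f(a)-d_k)^2$ are then positive everywhere and satisfy (4). Hence there is no local minimum at finite weights.

## 5 Examples of local minima

The following examples show that neither the differentiability of $g_t$ nor the strictness of the monotonicity of $\sigma$ can be dropped from Theorem 2. Both have linearly separable patterns and one hidden neuron, with $a_t=b+v\,\sigma(W\cdot X_t)$.

**Example 1** (A cost with a corner; the mechanism is that of [4, Theorem 2].) Take $\sigma(z)=z$ and $W=(w_1,w_2,w_0)$, where $w_0$ is the bias. Give the input $(0,0)$ the cost $\max(1+a,0)$, and give each of the inputs $(\pm1,1)$ the cost $\max(1-a,0)$. The activation $a=2x_2-1$ achieves zero cost.

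Write $\beta=b+vw_0$. Keeping the term of $(0,0)$ and the larger of the other two terms gives
$$E\ \ge\ (1+\beta)+(1-\beta+|vw_1|-vw_2)\ \ge\ 2\qquad\text{whenever }|w_2|\le|w_1|.$$
At $v=0$, $b=1$, $W=(1,0,0)$ the cost equals 2, so this point is a non-optimal local minimum. ■

**Example 2** (A neuron with a flat part; this is the familiar inactive rectifier, see [5, 6].) Take $\sigma(z)=\max(z,0)$. Give the input $x=1$ the cost $\max(1+a,0)^2$ and the input $x=-1$ the cost $\max(1-a,0)^2$. The activation $a=1-2\sigma(x)$ achieves zero cost.

Near $W=(0,-1)$, $v=0$, $b=0$, the hidden neuron outputs zero on both patterns, and $E=2+2b^2$. This point is again a non-optimal local minimum. ■

## 6 Why is the proof simpler, and where does it stop?

### 6.1 Null weights need no separate treatment

The earlier proofs start from the derivative with respect to the incoming weights $W$. That derivative contains the factor $v$, so it says nothing when $v=0$, and a second argument is required. The derivative with respect to $v$ has no such factor. Evaluating it at two points gives (6) for every $v$. Table 1 lists what this removes.

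| | Frasconi *et al.* [1] | Liang *et al.* [6] | Section 4 |
|---|---|---|---|
| Optimality conditions | first and second order | first and second order | first order, in one scalar weight |
| Null output weights | separate case | separate case | no separate case |
| Differentiation through the hidden layer | yes | yes | no |
| Hidden neuron | $C^2$, positive derivative | twice differentiable, positive derivative | strictly increasing |
| Regularity of the penalty | $C^2$ | $C^3$ | differentiable |

Table 1: What the three proofs use.

### 6.2 What the argument does not address

The Hessian calculation in [1] also shows that non-optimal stationary points have a direction of negative curvature. That by-product is not part of the statement of Theorem 1, and under the hypotheses of Theorem 2 a Hessian need not exist. I also make no claim about two further questions in [1]: configurations with infinite weights, which arise for asymptotic targets, and pyramidal networks whose outputs share hidden neurons.

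## 7 Conclusions

The theorem of Frasconi, Gori, and Tesi follows from monotonicity and from the vanishing of one derivative at a minimum. A shift of one hidden neuron along the separating vector carries a local minimum to another one, and comparing the two forces the cost to be zero. The argument needs no backward equations, Hessian, or matrix theory, and it applies unchanged to any strictly increasing hidden neuron and any differentiable threshold penalty.
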